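# A SHORT PROOF OF THE RUBIN–CHEN THEOREM ON NORMALIZING DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a nonnegative density estimator be judged by the loss $L_\alpha(g,f)=\int|g^{1/\alpha}-f^{1/\alpha}|^\alpha$. Rubin and Chen (1986) studied the cost of rescaling it to have mass one. For every $\alpha>0$, rescaling preserves convergence of the risk to zero. For $\alpha\ge1$, it multiplies the loss by at most a constant, and the best constant for small losses is explicit. We give a self-contained proof. Its main step uses the choice of two points, Rolle's theorem, and Hölder's inequality in the plane. For $\alpha\geq1$ the argument also gives an error bound, and it reduces the best constant for losses of arbitrary size to a supremum in one variable.

Keywords: density estimation, normalization, Hellinger distance, best constants.

## §1. Motivation

An estimator $f_n$ of a density $f$ on the line need not integrate to one. Suppose that it is nonnegative, with finite mass $\gamma_n$. The obvious repair is $\mu f_n=f_n/\gamma_n$; if $\gamma_n=0$, let $\mu f_n$ be any fixed density. One would like to know how much accuracy the repair can cost under the loss

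$$L_\alpha(g,f)=\int|g^{1/\alpha}-f^{1/\alpha}|^\alpha .$$

Since $f_n$ is a multiple of the density $\mu f_n$, this is a question about pairs of densities $f,g$. Put

$$U_\alpha(g,f)=\inf_{\lambda\ge0}L_\alpha(\lambda g,f),\qquad \Psi(\alpha;h)=\inf\{U_\alpha(g,f):L_\alpha(g,f)=h\},$$

and let $c_\alpha$ be the largest constant such that $U_\alpha\ge c_\alpha L_\alpha$ for all pairs. For $\alpha>1$ write $\beta=\alpha-1$, $q=1-p$, and

$$A(p)=(p^{1/\beta}+q^{1/\beta})^\beta,\qquad B(p)=p^\beta+q^\beta,\qquad \tilde c_\alpha=\min_{0\le p\le1}\frac1{A(p)B(p)} .$$

Set $\tilde c_1=1/2$. Since $A(\frac12)B(\frac12)=1$, we always have $\tilde c_\alpha\le1$. The result to be proved is the following.

> **Theorem.**
>
> (a) For $\alpha>0$, if $EL_\alpha(f_n,f)\to0$, then $EL_\alpha(\mu f_n,f)\to0$. For $\alpha\ge1$, we have $EL_\alpha(f_n,f)\ge c_\alpha EL_\alpha(\mu f_n,f)$, and $c_\alpha\ge2^{-\alpha}$.
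>
> (b) For $\alpha\ge1$,
> $$\Psi(\alpha;h)\ge\tilde c_\alpha(1-h^{1/\alpha})^\alpha h\quad(0<h\le1),\qquad \lim_{h\to0}\frac{\Psi(\alpha;h)}h=\tilde c_\alpha .$$
>
> (c) For $\alpha>1$,
> $$\frac1{c_\alpha}=\sup_{0<p<1}A(p)\left(1+\frac{(1-p^{1/\alpha})^\alpha}{q}\right).\tag{1}$$
> For $1\le\alpha\le2$, $c_\alpha=1/2$.

Part (a) and the limit in (b) are the precise form of the main result of Rubin and Chen (1986). Part (c) replaces their formula (32), which leaves $c_\alpha$ as a constrained infimum in several variables. Their introduction also says, informally, that the ratio of the two risks is near 1 when the risks are small. Read literally, this is false, and counterexamples are given at the end of §3.

The work lies in the sharp constants. Rubin and Chen construct a likelihood-ratio variable by a limiting procedure and represent its law as a mixture of two-point laws. They then solve for the best $\lambda$ and expand the constraints as $h\to0$. The expansion is made for fixed two-point weights. A uniformity argument is therefore still needed, the more so because a mixture with small loss can have components with large loss.

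The same constant occurs in another problem: $1/\tilde c_\alpha$ is the best $C$ in $E|X-EX|^\alpha\le CE|X|^\alpha$. This was proved by Franchetti (1990). The simpler proofs of Móri (2009) and Pinelis (2011) again use the mixture representation, followed by a two-point optimization. Shargorodsky and Sharia (2020) give an account of the history.

We keep the idea that two points suffice, but we select the points directly from $f$ and $g$. A linear identity then gives, for $\alpha\ge1$ and $\lambda\ge0$,

$$L_\alpha(\lambda g,f)\ge\tilde c_\alpha\min(1,\lambda)\,L_\alpha(g,f).\tag{2}$$

This requires no auxiliary random variable, mixture theorem or formula for the minimizer. Since (2) holds for every pair, no question of uniformity arises. Inequality (2) is a Lipschitz bound for radial projection, and we claim no novelty for its constant. Our use of Rolle's theorem is an instance of the link between radial projection and orthogonality in normed spaces; see de Figueiredo and Karlovitz (1967) and Thele (1974).

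Section 2 proves (a), and Section 3 proves (b) and (c). Throughout, $f$ and $g$ are densities, and

$$u=f^{1/\alpha},\qquad v=g^{1/\alpha},\qquad t=\lambda^{1/\alpha}.$$

## §2. A First Inequality for $L_\alpha$

The following proposition and its short proof are due to Rubin and Chen.

**Proposition 1:** If $\alpha\ge1$ and $\lambda\ge0$, then $L_\alpha(\lambda g,f)\ge2^{-\alpha}L_\alpha(g,f)$.

**Proof:** As $u$ and $v$ have norm one,

$$|1-t|\le\|u-tv\|_\alpha .\tag{3}$$

Hence $\|u-v\|_\alpha\le\|u-tv\|_\alpha+|1-t|\le2\|u-tv\|_\alpha$. q.e.d.

**Corollary 2:** Part (a) of the Theorem holds.

**Proof:** Take $g=\mu f_n$ and $\lambda=\gamma_n$. For $\alpha\ge1$, use Proposition 1 and take expectations in $L_\alpha(\lambda g,f)\ge c_\alpha L_\alpha(g,f)$. For $\alpha<1$, subadditivity of $|\cdot|^\alpha$ gives

$$|\gamma_n-1|\le L_\alpha(f_n,f),\qquad L_\alpha(\mu f_n,f)\le L_\alpha(f_n,f)+|\gamma_n^{1/\alpha}-1|^\alpha .$$

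So $L_\alpha(\mu f_n,f)\to0$ in probability. This loss is at most 2, because $|u-v|^\alpha\le f+g$, and bounded convergence applies. q.e.d.

**Remark:** The case $\alpha=1$ is now settled. Let $g=1_{[0,1)}$ and $f=(1-\varepsilon)g+\varepsilon1_{[1,2)}$. Then $L_1(g,f)=2\varepsilon$ and $L_1((1-\varepsilon)g,f)=\varepsilon$. With Proposition 1 this gives $\Psi(1;h)=h/2$ for $0<h\le2$, as well as $c_1=1/2$ and (2).

## §3. Sharp Inequalities for $L_\alpha$

Let $\alpha>1$, and give the plane the norm $\|z\|=(|z_1|^\alpha+|z_2|^\alpha)^{1/\alpha}$. The nonnegative unit vectors form the arc

$$S=\{w(p):0\le p\le1\},\qquad w(p)=(p^{1/\alpha},q^{1/\alpha}).$$

The first step is to pass from densities to $S$. The weight $|f-g|$ used below corresponds to the weight in Chung's proof of the mixture representation (Kallenberg (2002), Lemma 14.4). We need only the fact that a function cannot everywhere exceed its average.

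**Lemma 3:** Fix $t,c\ge0$. If $\|x-ty\|^\alpha\ge c\|x-y\|^\alpha$ for all $x,y\in S$, then $L_\alpha(t^\alpha g,f)\ge cL_\alpha(g,f)$ for all densities $f,g$.

**Proof:** Put $\Phi=|u-tv|^\alpha-c|u-v|^\alpha$. This function is integrable, and it is nonnegative where $f=g$. The weight $|f-g|$ has the same integral $m$ over $D_1=\{f>g\}$ and over $D_2=\{f<g\}$, and we may assume $m>0$.

Choose $s_i\in D_i$ at which $\Phi/|f-g|$ is at most its weighted average $m^{-1}\int_{D_i}\Phi$. Set

$$a_i=\frac m{|f(s_i)-g(s_i)|},\qquad x_i=a_i^{1/\alpha}u(s_i),\qquad y_i=a_i^{1/\alpha}v(s_i).$$

Then $\|x\|^\alpha-\|y\|^\alpha=m-m=0$, so by homogeneity the hypothesis applies to $x,y$. Therefore

$$\int\Phi\ \ge\ a_1\Phi(s_1)+a_2\Phi(s_2)=\|x-ty\|^\alpha-c\|x-y\|^\alpha\ \ge\ 0.\qquad\text{q.e.d.}$$

Write $[z,w]=z_1w_2-z_2w_1$. The factor $A$ comes from Hölder's inequality with exponents $\alpha$ and $\alpha/\beta$:

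$$|[z,w(p)]|^\alpha\le A(p)\|z\|^\alpha .\tag{4}$$

The factor $B$ comes from the vector $\tau(p)=(q^{\beta/\alpha},-p^{\beta/\alpha})$, which is tangent to $S$ at $w(p)$:

$$[\tau(p),w(p)]=1,\qquad\|\tau(p)\|^\alpha=B(p).\tag{5}$$

**Proposition 4:** Inequality (2) holds for all densities $f,g$ and all $\lambda\ge0$.

**Proof:** Let $x\ne y$ lie in $S$. Apply Rolle's theorem to $\theta\mapsto\|\theta x+(1-\theta)y\|^\alpha$. It gives a point $z=\theta x+(1-\theta)y$, with $0<\theta<1$, such that

$$z_1^\beta(x_1-y_1)+z_2^\beta(x_2-y_2)=0 .$$

Now $z$ is a positive multiple of some $w(p)$, so this says that $x-y=r\tau(p)$ for a real $r$. The identity

$$x-ty=(1-\theta+\theta t)(x-y)+(1-t)z$$

yields $[x-ty,w(p)]=(1-\theta+\theta t)r$. By (4) and (5),

$$A(p)B(p)\|x-ty\|^\alpha\ \ge\ \min(1,t)^\alpha|r|^\alpha B(p)=\min(1,\lambda)\|x-y\|^\alpha .$$

Apply Lemma 3 with $c=\tilde c_\alpha\min(1,\lambda)$. q.e.d.

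**Corollary 5:** Part (b) of the Theorem holds.

**Proof:** Let $L_\alpha(g,f)=h\le1$. If $t\ge1-h^{1/\alpha}$, then (2) gives $L_\alpha(\lambda g,f)\ge\tilde c_\alpha(1-h^{1/\alpha})^\alpha h$. Otherwise (3) gives the stronger bound $L_\alpha(\lambda g,f)>h$. This proves the inequality in (b).

For sharpness, fix $y=w(p)$ with $0<p<1$, and let $x\in S$, $x\ne y$. Let $f$ and $g$ equal $x_i^\alpha$ and $y_i^\alpha$ on $[i-1,i)$, $i=1,2$, and vanish elsewhere. Then $L_\alpha(t^\alpha g,f)=\|x-ty\|^\alpha$.

The line $\{x-ty:t\in\mathbb R\}$ consists of all $z$ with $[z,y]=[x,y]$. Equality in (4) holds for some nonzero vector and all its multiples, and so at some point of this line. Negative $t$ do no better than $t=0$. Hence $U_\alpha(g,f)=|[x,y]|^\alpha/A(p)$, that is,

$$\frac{L_\alpha(g,f)}{U_\alpha(g,f)}=A(p)\|d(x)\|^\alpha,\qquad d(x)=\frac{x-y}{[x,y]} .\tag{6}$$

Here $d(x)$ is the direction of the chord, scaled so that $[d(x),y]=1$. As $x\to y$ it tends to $\tau(p)$, by (5), while $h=\|x-y\|^\alpha$ runs through all small positive values. Thus

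$$\limsup_{h\to0}\frac{\Psi(\alpha;h)}h\le\frac1{A(p)B(p)} .$$

Take the infimum over $p$. q.e.d.

This completes the proof of Rubin and Chen's main result. Formula (6) also determines $c_\alpha$.

**Proposition 6:** Part (c) of the Theorem holds.

**Proof:** Let $M$ be the right side of (1). It is the supremum of (6) over $p$ when $x=(1,0)$, and by symmetry also when $x=(0,1)$. So $c_\alpha\le1/M$.

Fix $y=w(p)$ with $0<p<1$. The arc $S$ is the graph of a decreasing concave function. The slope $\sigma$ of the chord from $y$ to any other $x\in S$ therefore lies between the slopes of the chords from $y$ to $(1,0)$ and to $(0,1)$, both of which are negative. The point $d(x)=(1,\sigma)/(y_2-\sigma y_1)$ moves monotonically with $\sigma<0$ along the line $[d,y]=1$. So it lies on the segment joining $d((1,0))$ and $d((0,1))$.

By convexity of the norm, (6) is at most $M$. Hence $\|x-ty\|^\alpha\ge M^{-1}\|x-y\|^\alpha$ for all $t\ge0$. This extends to $p=0,1$ by continuity, and Lemma 3 gives $c_\alpha\ge1/M$.

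Finally, letting $p\to0$ in (1) shows that $M\ge2$. If $\alpha\le2$, then $A(p)\le1$ and $(1-p^{1/\alpha})^\alpha\le q$, so $M=2$. q.e.d.

**Remark:** Two further statements of Rubin and Chen are immediate.

- For $\alpha=2$, put $\rho=\int\sqrt{fg}=1-L_2(g,f)/2$. Minimizing $1-2t\rho+t^2$, as they do, gives $U_2=1-\rho^2=L_2-L_2^2/4$.
- If $\beta\ge1$, then $A\le2^{\beta-1}$ and $B\le1$. If $\beta\le1$, then $A\le1$ and $B\le2^{1-\beta}$. Hence $\tilde c_\alpha\ge2^{-|\alpha-2|}$, and in particular $\tilde c_2=1$.

**Remark:** Three examples show why the comparison of risks must take the form given in (a).

1. It is one-sided. The estimator $f_n=(1+1/n)f$ has positive risk tending to zero, while $\mu f_n$ has risk zero.

2. For $\alpha\ge1$, the constant $c_\alpha$ cannot be improved even when the risks tend to zero. Choose $f$, $g$ and $\lambda>0$ with $L_\alpha(\lambda g,f)/L_\alpha(g,f)<c_\alpha+\varepsilon$. Let $f_n=\lambda g$ on an event of probability $1/n$, and $f_n=f$ otherwise. Both risks tend to zero, but their ratio stays below $c_\alpha+\varepsilon\le\frac12+\varepsilon$.

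3. For $\alpha<1$, no positive constant is possible. If $f=1_{[0,1)}$, then $f+\varepsilon1_{[1,2)}$ has loss $\varepsilon$. Its normalization has loss at least $(1-(1+\varepsilon)^{-1/\alpha})^\alpha\sim(\varepsilon/\alpha)^\alpha$ as $\varepsilon\to0$.

**Conclusion:** For $\alpha\ge1$, normalizing a nonnegative estimator multiplies its risk by at most $1/c_\alpha$, and this factor is best possible. Among densities with $L_\alpha(g,f)=h$, the infimum of the losses obtainable by rescaling $g$ is $\tilde c_\alpha h+o(h)$ as $h\to0$.
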